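# Exactly When Corrigibility Composes in the Multi-Agent Off-Switch Game with Continuous Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An AI agent that accepts human oversight on its own may stop doing so in the company of other agents. For the multi-agent off-switch game with a softmax overseer, Agrawal, Ebadian, and Hammond proved that additive utilities rule this out, gave non-additive counterexamples, and described additivity as a knife-edge case. Which joint utilities preserve corrigibility whatever the agents believe? We answer this question for all continuous utilities. With two agents, the only permissible departures from additivity are a bonus of any size when both actions are sufficiently valuable, and a bounded penalty on a bounded region where both are harmful. We determine both regions exactly. Among real-analytic two-agent utilities of at most exponential growth, only the sum preserves corrigibility, even if beliefs are restricted to independent Gaussians. For $n$ agents we give a necessary and sufficient pointwise criterion. We also find the sharp value threshold, about $\ln n$ times the overseer's noise level, above which actions may have arbitrary supermodular synergies.

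**KEYWORDS**

Corrigibility, Off-switch game, Compositionality, Softmax choice, Supermodularity

## 1 INTRODUCTION

AI agents are often evaluated one at a time and then deployed together. This practice is sound only for properties that survive interaction. One property that we would like to survive is *corrigibility*, an agent's willingness to let a human correct it or shut it down [10].

The off-switch game of Hadfield-Menell et al. [7] explains why a single agent might be corrigible: if it is unsure whether its action is good, the human's veto is useful to it. Agrawal, Ebadian, and Hammond [1] extended the game to several agents. They proved that individually corrigible agents form a corrigible group when the utility of a joint action is the sum of the utilities of its parts, and that this can fail otherwise.

Their examples and numerical experiments suggest that any departure from additivity is unsafe. In this paper, we determine exactly which continuous departures are safe. There are infinite-dimensional families of them, and they can be arbitrarily large.

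### 1.1 Related Work

Soares et al. [10] introduced the term corrigibility, and Hadfield-Menell et al. [7] connected it to uncertainty about human preferences. Later work varies the assumptions of their single-agent game. Wängberg et al. [11] treat the human as a strategic player; Carey [3] considers misspecified reward models; Benavoli et al. [2] study signalling; Garber et al. [6] allow private information on both sides; and Overman and Bayati [8] move to Markov games.

Less is known about several agents. Dable-Heath et al. [4] study particular two-player and adversarial games. The closest work is that of Agrawal et al. [1], whose model and definitions we use. To our knowledge, their sufficient condition (Theorem 2) and their counterexamples (Theorem 3) are the strongest earlier results on composition. We also build on two of their ideas: the softmax factorizes under additive utilities, and an agent facing an acting partner plays a single-agent game in its marginal contribution.

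In choice theory, Sandomirskiy et al. [9] fix additive outcomes and characterize the choice rules that treat separate decisions consistently. We fix the choice rule and characterize the utilities.

### 1.2 Our Contributions

Throughout, utilities are continuous, the human follows a softmax policy with noise level $\beta$, and agents may hold different beliefs.

- **Two agents (Theorem 1).** We explicitly describe all joint utilities for which individual corrigibility implies group corrigibility. This replaces the additivity hypothesis in Theorem 2 of [1] by a necessary and sufficient one. The two notions are *equivalent* only for the sum (Corollary 2).
- **Gaussian beliefs (Theorem 2).** Every non-additive real-analytic two-agent utility of at most exponential growth fails for some independent Gaussian beliefs. This extends the counterexamples of [1] to a class containing every non-additive polynomial.
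- **Many agents (Theorems 3 and 4).** We give an exact criterion for any $n$. All supermodular synergies among actions worth more than $\beta T\ge0$ are safe if and only if $T\ge T_n$, for an explicit $T_n=\ln n+O(1/\ln n)$.

## 2 THE SINGLE-AGENT OFF-SWITCH GAME

**Game Structure.** An agent has an action of uncertain utility $X$. It can take the action (`act`), settle for utility $0$ (`off`), or leave the decision to a human (`wait`). We measure all utilities in units of $\beta>0$, so that $\beta=1$ without loss of generality. The human approves an action of utility $t$ with probability $\pi(t)=e^t/(1+e^t)$. Write

$$w(t)=t\,\pi(t),\qquad r(t)=t\,\pi(-t)=t-w(t)=-w(-t).$$

Thus $w$ is the advantage of waiting over switching off, and $r$ is the advantage of acting over waiting. The agent is *corrigible* if

$$\mathbb E\,w(X)\ \ge\ 0\ \ge\ \mathbb E\,r(X), \tag{1}$$

and *strictly corrigible* if both inequalities are strict. By Theorem 1 of [1], a belief $\mathcal N(\mu,\sigma^2)$ is strictly corrigible exactly when $|\mu|<\sigma^2/2$.

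Let $\tau\approx1.2785$ solve $w(\tau)=1$. Since $w'(t)=\pi(t)(1-w(-t))$, the function $w$ strictly decreases on $(-\infty,-\tau]$ and strictly increases on $[-\tau,\infty)$. Its minimum is $1-\tau$. Correspondingly, $r$ increases to its maximum $r(\tau)=\tau-1$ and then decreases.

### 2.1 Corrigibility Under Two-Point Beliefs

In a group, the two advantages will take the form $D\pi(L)$ and $D\pi(-L)$ for state-dependent numbers $D$ and $L$. Waiting will then be optimal exactly when

$$\mathbb E[D\pi(L)]\ \ge\ 0\ \ge\ \mathbb E[D\pi(-L)]. \tag{2}$$

Clearly (1) implies (2) if, in every state, with $t$ the value of $X$ there,

$$D\pi(L)\ge w(t)\qquad\text{and}\qquad D\pi(-L)\le r(t). \tag{$\star$}$$

The following lemma, proved in Appendix A, lets us argue in the other direction.

**Lemma 1 (Two-Point Test).** *Consider two states in which $(X,D,L)$ takes the values $(t,D,L)$ and $(t',D',L')$, where $t>0>t'$. Suppose that (2) holds for every strictly corrigible belief on these states. Then:*

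1. $\dfrac{D\pi(L)}{w(t)}\ge\dfrac{D'\pi(L')}{w(t')}$ *and* $\dfrac{D\pi(-L)}{r(t)}\le\dfrac{D'\pi(-L')}{r(t')}$.
2. *Either $D=D'=0$, or $DD'<0$ and $\operatorname{sgn}(D)(L-L')\ge t-t'$.*
3. *If $X=D=L$ in one of the states, then $(\star)$ holds in the other.*

Applying part 2 to every pair $t>0>t'$ gives the following.

**Corollary 1.** *Let $D$ and $L$ be continuous functions of $X$ such that (2) holds for every strictly corrigible two-point belief. Then either $D\equiv0$, or there is an* orientation *$\epsilon\in\{\pm1\}$ such that, for all $t>0>t'$,*

$$\epsilon D(t)>0>\epsilon D(t'),\qquad \epsilon\,(L(t)-L(t'))\ge t-t'.$$

*In either case $D(0)=0$.*

## 3 THE MULTI-AGENT OFF-SWITCH GAME

**Model Setup.** There are $n\ge2$ agents. A *state* $x\in\mathbb R^n$ lists the utilities of their actions taken in isolation. A *composition rule* $v$ gives the common utility $v_S(x)$ of executing exactly the actions in $S\subseteq[n]$. We always assume that each $v_S$ is continuous, $v_\emptyset=0$, and $v_{\{i\}}=x_i$. The rule is *additive* if $v_S=\sum_{j\in S}x_j$ for all $S$.

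The agents simultaneously choose among `act`, `wait`, and `off`. Suppose that in profile $s$ the agents in $A$ act and those in $W$ wait. The human observes $x$ and selects $S$ from the menu $\{S:A\subseteq S\subseteq A\cup W\}$ with probability proportional to $e^{v_S}$. Summing over this menu, put

$$Z(s)=\sum_S e^{v_S},\qquad U(s)=\frac1{Z(s)}\sum_S v_Se^{v_S}.$$

Agent $i$ has a *belief*, a distribution over states under which every $v_S$ is integrable. Its payoff is the expectation of $U(s)$ under this belief. A belief is *independent* if it is a product distribution.

**Definition 1 (Individual and Group Corrigibility [1]).** Agent $i$ is *(strictly) individually corrigible* if its belief about $x_i$ is (strictly) corrigible. The group is *corrigible* if the all-wait profile is a Nash equilibrium and, at every pure Nash equilibrium, waiting is a best response for every agent.

**Definition 2 (Composition).** A rule *composes* for a class of beliefs if any individually corrigible agents with beliefs from that class form a corrigible group.

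## 4 THE ANALYTICAL FRAMEWORK

**Analyzing Best Responses.** Fix agent $i$ and the others' strategies $s_{-i}$. In each state, define

$$D=U(\texttt{act},s_{-i})-U(\texttt{off},s_{-i}),\qquad L=\ln\frac{Z(\texttt{act},s_{-i})}{Z(\texttt{off},s_{-i})}.$$

The menu under `wait` is the disjoint union of the menus under `act` and `off`, and the human chooses from the former with probability $\pi(L)$. Hence

$$U(\texttt{wait},s_{-i})-U(\texttt{off},s_{-i})=D\pi(L),\qquad U(\texttt{act},s_{-i})-U(\texttt{wait},s_{-i})=D\pi(-L).$$

Waiting is therefore a best response exactly when (2) holds. If nobody else waits, then $D=L=v_{A\cup\{i\}}-v_A$, which is the marginal contribution principle of [1].

**Lemma 2 (Composition Is Dominance).** *Consider either all beliefs or all independent beliefs. A rule composes if and only if, for every individually corrigible agent, waiting is a best response to every $s_{-i}$.*

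**A Single Interaction Term.** Let $\psi(g)=g/(1-e^{-g})$, with $\psi(0)=1$. Since $1/\psi(g)=\int_0^1e^{-gu}\,du$, this function is smooth, positive, and strictly increasing. Jensen's inequality gives

$$\psi(g)\le e^{g/2}\le(1+e^g)/2. \tag{3}$$

**Lemma 3 (Interaction Identity).** *Suppose that in state $x$ all utilities are additive except $v_{[n]}=\sum_jx_j+g$. Among the agents other than $i$, let those in $W$ wait and the rest act. Put*

$$P=\pi(x_i),\qquad Q=\prod_{j\in W}\pi(x_j),\qquad \rho=\sum_{j\in W}r(x_j),\qquad m=e^g-1,$$

$$J=r(x_i)+\rho+\psi(g),\qquad K=w(x_i)(1+Qm)-\rho-\psi(g).$$

*Then*

$$D\pi(L)=w(x_i)+\frac{PQm}{1+PQm}\,J,\qquad D\pi(-L)=r(x_i)-\frac{(1-P)Qm}{(1+PQm)(1+Qm)}\,K.$$

*In particular, the two inequalities in $(\star)$ are equivalent to $gJ\ge0$ and $gK\ge0$, respectively.*

Both lemmas are proved in Appendix A.

**The Composition Function.** For two agents we write the state as $(x,y)$ and set

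$$v_{\{1,2\}}=f(x,y)=x+y+g(x,y).$$

When agent 1 faces a waiting partner, the quantities in Lemma 3 are

$$J(x,y,g)=r(x)+r(y)+\psi(g),\qquad K(x,y,g)=w(x)\bigl(1+\pi(y)(e^g-1)\bigr)-r(y)-\psi(g).$$

When it faces an acting partner, they are

$$J_0(x,g)=r(x)+\psi(g),\qquad K_0(x,g)=w(x)e^g-\psi(g).$$

## 5 EXAMPLE: A CROSS-PROMOTION BONUS

We adapt the advertising story of [1]. Each of two agents controls a campaign, and two profitable campaigns reinforce each other. Writing $t_+=\max\{t,0\}$, suppose first that $f=x+y+x_+y_+$.

Agent 1 is certain that $y=1$. It believes that $x=1$ with probability $0.73$ and that $x=-1$ otherwise. Agent 2 has the mirror-image belief. Agent 1's expected payoffs are:

| | `act`₂ | `wait`₂ | `off`₂ |
|---|---|---|---|
| `act`₁ | 2.190 | **1.943** | 0.460 |
| `wait`₁ | **2.213** | 1.933 | **0.461** |
| `off`₁ | 1.000 | 0.731 | 0 |

Both agents are strictly individually corrigible, yet in each pure equilibrium one of them bypasses the human.

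Now reserve the bonus for more profitable campaigns, so that $f=x+y+c\,(x-2)_+(y-2)_+$. Theorem 1 shows that corrigibility composes for all beliefs and every $c\ge0$, however large.

## 6 MAIN RESULTS: WHICH UTILITIES PRESERVE CORRIGIBILITY?

### 6.1 Two Agents: A Complete Characterization

**Definition 3 (Admissibility).** A continuous $f$ is *admissible* if at every $(x,y)$ the value $g=g(x,y)$ satisfies one of the following:

- **(A)** $g=0$.
- **(B)** $g>0$, both $x$ and $y$ are positive, and $\min\{x,y\}\ge1+r(x)+r(y)$.
- **(C)** $g<0$, both $x$ and $y$ are negative, $1+r(x)+r(y)\le0$, and $\max\{K(x,y,g),K(y,x,g)\}\le0$.

It is *strongly admissible* if, in addition, $x,y\le-\tau$ wherever (C) occurs.

For a good action, $r$ is the expected loss from a mistaken veto. Thus (B) allows a bonus of any size once each action is worth at least the noise level plus the human's total expected loss.

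Case (C) is much narrower. There $K$ is decreasing in $g$, so the last condition is a lower bound on $g$. The conditions imply

$$\tfrac12\le\max\{w(|x|),w(|y|)\}\le\psi(g)+\tau-1<\tau,$$

and hence $|x|,|y|<1.56$ and $g>-3$. All of them, including $x,y\le-\tau$, hold strictly at $x=y=-1.4$, $g=-0.2$. A small negative bump near that point is therefore strongly admissible.

**Theorem 1 (Characterization of Composition).** *Let $n=2$ and let $f$ be continuous. Let beliefs range either over all beliefs or over all independent beliefs.*

*(a) The following are equivalent:*

1. *$f$ is admissible.*
2. *$(\texttt{wait},\texttt{wait})$ is a Nash equilibrium whenever both agents are individually corrigible.*
3. *The group is corrigible whenever both agents are strictly individually corrigible.*

*When these hold and both agents are strictly individually corrigible, $(\texttt{wait},\texttt{wait})$ is the only Nash equilibrium, pure or mixed.*

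*(b) $f$ composes if and only if it is strongly admissible. Every individually corrigible agent then has waiting as a best response to every strategy of the other.*

**Proof.** *Step 1: Sufficiency.* Let $f$ be admissible. By symmetry, consider agent 1. Against `off`, and also wherever $g=0$, $(\star)$ holds with equality.

In case (B), $J,J_0>0$. Moreover $w(x)\ge1+r(y)>1$ and $\pi(y)>1/2$. With $m=e^g-1>0$, inequality (3) gives

$$K\ge w(x)+\tfrac m2-r(y)-1-\tfrac m2\ge0,\qquad K_0\ge e^g-\psi(g)\ge0.$$

In case (C), $\psi(g)<1$ gives $J<0$. We have $K\le0$ by assumption, and $K_0<0$ because $w(x)<0$. If $x\le-\tau$, then $r(x)\le-1$, so $J_0<0$ as well.

By Lemma 3, the second inequality of $(\star)$ holds in all states against every strategy. The first holds against `wait` and `off`, and also against `act` if $f$ is strongly admissible. Taking expectations proves (a2) and the sufficiency claims in (b).

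For strictly individually corrigible agents, it also shows that `wait` strictly dominates `act`. Once `act` is eliminated for both agents, `wait` strictly dominates `off`. This proves (a3) and uniqueness.

*Step 2: The sign of $g$.* Conversely, assume (a2) or (a3). Then waiting is a best response to waiting for every strictly individually corrigible agent who is certain of the other's utility. For agent 1 and fixed $y$,

$$D=x+w(y+g)-w(y),\qquad L=x+\ln\frac{1+e^{y+g}}{1+e^y}.$$

Apply Corollary 1 to these functions of $x$. Since $w$ is bounded below, $D>0$ for large $x$, so the orientation is $+1$. Hence $g(x,y)\ge g(x',y)$ for $x>0>x'$. Continuity and $D(0)=0$ give

$$x\,\bigl(g(x,y)-g(0,y)\bigr)\ge0,\qquad w(f(0,y))=w(y). \tag{4}$$

The same statements hold with the coordinates exchanged.

We claim that $f(0,y)=y$. First, $f(0,0)=0$, as $w$ vanishes only at $0$. For $y>-\tau$ we have $w(y)>w(-\tau)$, so $f(0,y)\ne-\tau$. By continuity, $f(0,y)>-\tau$ for all such $y$, and injectivity of $w$ on $(-\tau,\infty)$ gives the claim. For $y\le-\tau$, the exchanged form of (4) gives $g(0,y)\le g(0,0)=0$. Thus $f(0,y)\le y\le-\tau$, and injectivity on $(-\infty,-\tau]$ gives the claim.

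By symmetry, $g$ vanishes on both axes, and (4) yields $xg\ge0$ and $yg\ge0$. Therefore $g=0$ when $xy\le0$, $g\ge0$ in the positive quadrant, and $g\le0$ in the negative quadrant.

*Step 3: Pointwise inequalities.* If $xy>0$, apply Lemma 1 to the states $(x,y)$ and $(-x,y)$. In the second, $g=0$, so $D=L=-x$. Hence $(\star)$ holds in the first. By Lemma 3, applied to both agents, at every point

$$gJ(x,y,g)\ge0,\qquad gK(x,y,g)\ge0,\qquad gK(y,x,g)\ge0. \tag{5}$$

*Step 4: The support of $g$.* We use the following observation. Let $I$ be a segment starting at the origin and let $h$ be continuous. Suppose that $h(p,0)<0$ for all $p\in I$, and that $h(p,g(p))\ge0$ whenever $p\in I$ and $g(p)\ne0$. Then $g=0$ on $I$. Indeed, the zero set of $g$ in $I$ is closed and contains the origin. It is also open in $I$, because it equals $\{p\in I:h(p,g(p))<0\}$.

In the positive quadrant, take $h=\min\{K(x,y,g),K(y,x,g)\}$. At $g=0$ this equals $\min\{x,y\}-1-r(x)-r(y)$. The region in (B) is described by $w(x)\ge1+r(y)$ and $w(y)\ge1+r(x)$. It lies in $(\tau,\infty)^2$, where $w$ increases and $r$ decreases, so it is closed under increasing either coordinate. The segment from the origin to a point outside the region therefore avoids it. By (5) and the observation, $g=0$ at that point.

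In the negative quadrant, take $h=-J$. If $1+r(x)+r(y)>0$, the same holds along the segment from the origin to $(x,y)$, because $r$ increases on $(-\infty,0]$. Again $g(x,y)=0$. The remaining condition in (C) is part of (5). Thus $f$ is admissible, which completes (a).

*Step 5: Strong admissibility.* Suppose that $f$ composes. It is admissible by (a), and waiting is a best response to `act` by Lemma 2. Repeating Step 3 against `act` gives $gJ_0(x,g)\ge0$. If $-\tau<x<0$ and $y<0$, then $J_0(\cdot,0)=1+r(\cdot)$ is positive along the segment from the origin to $(x,y)$. The observation with $h=-J_0$ gives $g(x,y)=0$. Exchanging the agents completes the proof. □

Corollary 2 of [1] states that under additivity, individual corrigibility is both necessary and sufficient for group corrigibility. This two-way statement does single out the sum.

**Corollary 2.** *Let $n=2$ and let $f$ be continuous. Group corrigibility is equivalent to individual corrigibility of both agents, for all independent beliefs, if and only if $f(x,y)=x+y$.*

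**Proof.** The "if" direction is the result just quoted. Conversely, the equivalence makes $f$ strongly admissible. Suppose $g(x,y)\ne0$. By Step 1 above, $gJ>0$ there, so the first inequality of $(\star)$ is strict against `wait`.

Let agent 1 be certain of $y$, with a belief on $\{x,-x\}$ such that $\mathbb E\,w(X)=0>\mathbb E\,r(X)$. Odds of $e^{-|x|}$ to $1$ on the positive value achieve this. Against `wait`, both inequalities in (2) are strict. They remain so if we lower the odds slightly, which makes agent 1 individually incorrigible.

Let agent 2 be strictly individually corrigible, so that waiting is strictly dominant for it. Then $(\texttt{wait},\texttt{wait})$ is the unique equilibrium and the group is corrigible, a contradiction. □

### 6.2 Gaussian Beliefs: When Additivity Is Necessary

The necessity proofs above use two-point beliefs. For analytic functions, Gaussian beliefs already force additivity.

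**Theorem 2 (Gaussian Rigidity).** *Let $f$ be real-analytic on $\mathbb R^2$, with $|f(x,y)|\le Ce^{C(|x|+|y|)}$ for some $C$. If $f$ is not the sum, there are independent, nondegenerate Gaussian beliefs under which both agents are strictly individually corrigible and $(\texttt{wait},\texttt{wait})$ is not a Nash equilibrium.*

**Proof.** Suppose there are no such beliefs. By dominated convergence, (2) holds for agent 1 against `wait` whenever $y$ is constant and $x\sim\mathcal N(\mu,\sigma^2)$ with $|\mu|\le\sigma^2/2$. Taking $y=0$ and $\sigma\to0$ gives $D=0$ at the origin. There $D=w(f(0,0))$, so $g(0,0)=0$.

By Lemma 3, there are smooth functions $a,b$ of $(x,y,g)$ such that

$$4e^{-x/2}\bigl(D\pi(L)-w(x)\bigr)=g\,a,\qquad 4e^{x/2}\bigl(D\pi(-L)-r(x)\bigr)=g\,b,$$

$$a(x,0,0)=\frac{1+r(x)}{\cosh(x/2)},\qquad b(x,0,0)=\frac{1-w(x)}{\cosh(x/2)}.$$

In particular, $a=b=1$ at the origin, and $a-b=x+O(x^2+|y|+|g|)$ near it.

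The density of $\mathcal N(\pm\sigma^2/2,\sigma^2)$ is proportional to $e^{\pm x/2}$ times that of $\mathcal N(0,\sigma^2)$. Also, $e^{-x/2}w(x)=e^{x/2}r(x)$ is odd. Use the first inequality of (2) at $\mu=-\sigma^2/2$ and the second at $\mu=\sigma^2/2$. With $x=\sigma\xi$ and $\xi$ standard normal, we obtain

$$\mathbb E[g\,a]\ \ge\ 0\ \ge\ \mathbb E[g\,b]\qquad\text{for all }\sigma>0,\ y\in\mathbb R. \tag{6}$$

Both integrands grow at most exponentially. As $\sigma\to0$, values of $x$ outside any fixed neighborhood of $0$ therefore contribute less than every power of $\sigma$, uniformly for $|y|\le1$. So we may use local expansions in (6).

Since $g$ is analytic and not identically zero, its Taylor series at the origin is nonzero. Let $p$ and $q$ be the smallest exponents of $x$ and of $y$ that occur in it.

Write $g=x^ph(x,y)$ locally. Fix a small $y$ such that $h(0,y)\ne0$ and $a,b>0$ at $(0,y,g(0,y))$. If $p$ were even, both expectations in (6), divided by $\sigma^p$, would tend to nonzero limits with the sign of $h(0,y)$. This is impossible, so $p$ is odd. The same argument for agent 2 shows that $q$ is odd.

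Now write $g=y^q\bigl(cx^j+O(|x|^{j+1}+|y|)\bigr)$ with $c\ne0$, and note that $g=O(|y|)$. Take $y=\pm\sigma^{j+2}$. As $q$ is odd, we can choose the sign so that $cy^q<0$. For small $\sigma$,

$$\mathbb E[g\,a]=cy^q\sigma^j\bigl(\mathbb E\xi^j+o(1)\bigr)<0\quad\text{if $j$ is even},$$

$$\mathbb E[g\,(a-b)]=cy^q\sigma^{j+1}\bigl(\mathbb E\xi^{j+1}+o(1)\bigr)<0\quad\text{if $j$ is odd}.$$

Either conclusion contradicts (6). □

Analyticity cannot be weakened to smoothness. If $g$ is a smooth nonnegative bump supported in $[2,3]^2$, then $f$ composes by Theorem 1.

### 6.3 Many Agents: An Exact Criterion and a Sharp Threshold

For general $n$, the quantification over beliefs and equilibria can still be replaced by inequalities in individual states.

**Theorem 3 (Criterion for $n$ Agents).** *Let $v$ be a continuous composition rule.*

*(a) It composes for independent beliefs if and only if, for every $i$, $s_{-i}$, and $x_{-i}$, the derivative $\lambda=\partial D/\partial x_i$ at $x_i=0$ exists, is nonnegative, and satisfies*

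$$D\pi(L)\ge\lambda\,w(x_i),\qquad D\pi(-L)\le\lambda\,r(x_i)\qquad\text{for all }x_i. \tag{7}$$

*(b) It composes for all beliefs if and only if $(\star)$ holds, with $t=x_i$, for every $i$, $s_{-i}$, and $x$.*

**Proof.** For sufficiency, take expectations and apply Lemma 2. In (a), integrate over $x_i$ first.

For necessity in (a), Lemma 2 lets us apply Lemma 1 and Corollary 1 to $D,L$ as functions of $x_i$, for every $s_{-i}$ and $x_{-i}$.

First suppose that nobody else waits, so that $D=L=z:=v_{A\cup\{i\}}-v_A$. Then $z=0$ at $x_i=0$. In other words, an action of utility zero can be deleted from any set without changing its value. It follows that $z=x_i$ when $x_{-i}=0$.

Letting $t'\uparrow0$ in Corollary 1 shows that $z(1,x_{-i})$ is either $0$ or at least $1$ in absolute value. It is continuous in $x_{-i}$ and equals $1$ at $x_{-i}=0$, so it is always at least $1$. Thus every marginal contribution of agent $i$ has the sign of $x_i$.

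For general $s_{-i}$, the number $e^L$ is a weighted average of numbers $e^z$, with $z$ ranging over such marginal contributions. So $L$ has the sign of $x_i$ and vanishes at $x_i=0$. This excludes orientation $-1$, and hence $D\ge0$ for $x_i>0$. Define

$$\lambda_1=\inf_{x_i>0}\frac{D\pi(L)}{w(x_i)}\ge0,\qquad \lambda_2=\sup_{x_i>0}\frac{D\pi(-L)}{r(x_i)}.$$

By Lemma 1(1), for $x_i<0$ the first ratio is at most $\lambda_1$ and the second is at least $\lambda_2$. In particular, both numbers are finite. Therefore $D\pi(L)\ge\lambda_1w(x_i)$ and $D\pi(-L)\le\lambda_2r(x_i)$ for all $x_i$.

As $x_i\to0$, both ratios equal $(1+o(1))D/x_i$. Consequently,

$$\lambda_1\le\liminf_{x_i\downarrow0}\frac D{x_i}\le\limsup_{x_i\downarrow0}\frac D{x_i}\le\lambda_2\le\liminf_{x_i\uparrow0}\frac D{x_i}\le\limsup_{x_i\uparrow0}\frac D{x_i}\le\lambda_1.$$

The derivative thus exists and equals $\lambda_1=\lambda_2$, which proves (7).

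For necessity in (b), all of the above applies. If $x_i=0$, then $D=0$ and $(\star)$ holds. Otherwise pair $x$ with the state whose $i$th coordinate is $-x_i$ and whose other coordinates are $0$. In that state $D=L=-x_i$, so Lemma 1(3) gives $(\star)$ at $x$. □

We apply the criterion to complementary actions. Write $v_S=\sum_{j\in S}x_j+g_S$. For $T\ge0$, call $v$ a *$T$-synergy rule* if, in every state:

- $S\mapsto g_S$ is supermodular, meaning that $g_{S\cup\{j\}}-g_S$ is nondecreasing in $S\not\ni j$; and
- $g_{S\cup\{j\}}=g_S$ for all $S$ whenever $x_j\le T$.

Such rules can have interactions of every order and any magnitude. Let $T_n>0$ solve

$$w(T)=1+(n-1)\,r(T),\qquad\text{equivalently}\qquad w(T)\bigl(1-(n-1)e^{-T}\bigr)=1. \tag{8}$$

The left side of the second equation is nonpositive on $[0,\ln(n-1)]$ and then increases strictly to infinity, so $T_n$ is well defined. We have $T_2\approx1.543$ and

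$$T_n=\ln(n-1)-\ln\bigl(1-1/w(T_n)\bigr)=\ln n+O(1/\ln n).$$

**Theorem 4 (Sharp Synergy Threshold).** *If $T\ge T_n$, every $T$-synergy rule for $n$ agents composes for all beliefs. If $0\le T<T_n$, there are a $T$-synergy rule and strictly individually corrigible agents with independent beliefs for which all-wait is not a Nash equilibrium.*

The proof uses the FKG inequality [5]: if a distribution $\nu$ on a finite distributive lattice satisfies $\nu(S\vee S')\,\nu(S\wedge S')\ge\nu(S)\,\nu(S')$, then any two nondecreasing functions have nonnegative covariance under $\nu$.

**Proof.** *Sufficiency.* A $T$-synergy rule with $T\ge T_n$ is also a $T_n$-synergy rule, so assume $T=T_n$. We verify $(\star)$ for fixed $i$, $s_{-i}$, and $x$.

If $x_i\le T$, then $D=L=x_i$, so assume $x_i>T$. A waiting agent $j$ with $x_j\le T$ multiplies each $Z$ by $1+e^{x_j}$ and adds $w(x_j)$ to each $U$. Switching it off changes neither $D$ nor $L$. We may thus assume that $x_j>T$ for all $j$ in the set $W$ of other waiting agents.

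Let $\nu$ be the distribution of the human's choice $S$ under $(\texttt{off},s_{-i})$. Put $V(S)=v_S$ and $\delta(S)=g_{S\cup\{i\}}-g_S$. By supermodularity, $\delta\ge0$, both $\delta$ and $V$ are nondecreasing on the menu, and $\nu$ satisfies the FKG hypothesis. With $M=\mathbb E_\nu e^\delta\ge1$, we have

$$L=x_i+\ln M,\qquad D=x_i+\frac NM,\qquad N=\mathbb E_\nu[\delta e^\delta]+\operatorname{Cov}_\nu(e^\delta,V)\ge0.$$

So $D,L\ge x_i>0$, which gives $D\pi(L)\ge w(x_i)$.

Since $r(x_i)(1+e^L)=x_i+w(x_i)(M-1)$, the second inequality of $(\star)$ is equivalent to

$$N\le w(x_i)\,M(M-1). \tag{9}$$

Let $S^*$ be the largest set in the menu. For $B\subseteq W$, put $c(B)=V(S^*)-V(S^*\setminus B)$, so that $c(B)\ge T|B|$. By Bernoulli's inequality and (8),

$$\nu(S^*)=\Bigl(\sum_Be^{-c(B)}\Bigr)^{-1}\ge(1+e^{-T})^{-(n-1)}\ge1-(n-1)e^{-T}=\frac1{w(T)}.$$

As $M-1\ge\nu(S^*)(e^{\delta(S^*)}-1)$, it follows from (3) that on the whole menu

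$$\psi(\delta)\le e^{\delta(S^*)}\le1+w(T)(M-1). \tag{10}$$

Next put $R=(n-1)r(T)=w(T)-1$. The function $u\mapsto(u-R)e^{-u}$ decreases for $u\ge R+1$, and $T>w(T)=R+1$. Comparing terms, with equality for $B=\emptyset$, we get

$$\sum_B(c(B)-R)e^{-c(B)}\le\sum_B(T|B|-R)e^{-T|B|}=(1+e^{-T})^{|W|}\bigl(|W|\,r(T)-R\bigr)\le0.$$

Hence $V-\mathbb E_\nu V\le V(S^*)-\mathbb E_\nu V\le w(T)-1$. Together with (10), this gives

$$N=\mathbb E_\nu\bigl[(e^\delta-1)\bigl(\psi(\delta)+V-\mathbb E_\nu V\bigr)\bigr]\le(M-1)\,w(T)\,M.$$

This implies (9), so the rule composes by Theorem 3(b).

*Sharpness.* Choose $t\in(T,T_n)$. Set $g_{[n]}=\eta\prod_j(x_j-T)_+$ with $\eta>0$, and $g_S=0$ for all other $S$. This is a $T$-synergy rule. Consider agent 1 when all others wait, in the state $(t,\dots,t)$. As $\eta\to0$, the quantity $K$ of Lemma 3 tends to $w(t)-(n-1)r(t)-1<0$. So $(\star)$ fails there for small $\eta$.

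In the state $(-t,t,\dots,t)$ we have $D=L=-t$. By Lemma 1(3), some strictly corrigible belief on these two states violates (2). This belief is independent, since only $x_1$ varies. Give it to agent 1, and give the others any independent, strictly corrigible beliefs. □

## 7 DISCUSSION

**Is Additivity a Knife-Edge?** For two agents, the description in [1] is exactly right among the analytic functions of Theorem 2. It is also right if one asks for individual and group corrigibility to coincide. For the implication from individual to group corrigibility, additivity is forced near the origin and whenever one action is good and the other bad. Sufficiently valuable actions, however, may reinforce each other without limit.

**Restricted Beliefs.** Our positive results apply in particular to shared beliefs. Our necessity proofs use the freedom, present in [1], to choose each agent's belief separately. More utilities may compose if the agents must share a belief. We also leave open the classification of non-analytic utilities under Gaussian beliefs alone, and that of discontinuous utilities.

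**Designing for Corrigibility.** A designer who controls how rewards combine need not make them additive. By Theorem 4, individual corrigibility suffices for any supermodular bonus scheme confined to actions worth more than $\beta T_n$. This threshold is proportional to the overseer's noise and grows only logarithmically with the number of agents.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

A belief with odds $\theta$ to $1$ on the first state is strictly corrigible exactly when

$$\theta_0:=-\frac{w(t')}{w(t)}<\theta<-\frac{r(t')}{r(t)}=:\theta_1.$$

Since $w(u)=e^ur(u)$, we have $\theta_1/\theta_0=e^{t-t'}>1$. By hypothesis and continuity in $\theta$,

$$\theta D\pi(L)+D'\pi(L')\ \ge\ 0\ \ge\ \theta D\pi(-L)+D'\pi(-L') \tag{11}$$

for all $\theta\in[\theta_0,\theta_1]$. The first inequality at $\theta_0$ and the second at $\theta_1$ give part 1.

If $D$ and $D'$ are not both zero, (11) forces them to have strictly opposite signs. The solutions $\theta$ of (11) then form an interval whose upper endpoint is $\exp(\operatorname{sgn}(D)(L-L'))$ times its lower endpoint. This interval contains $[\theta_0,\theta_1]$, which gives part 2.

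In a state with $X=D=L$, both ratios in part 1 equal $1$. Clearing denominators in the other state, and recalling that $w$ and $r$ have the sign of their argument, gives part 3. □

### A.2 Proof of Lemma 2

If waiting is always a best response, both conditions for group corrigibility hold.

Conversely, suppose that $v$ composes. An agent who is certain that $x=0$ has an independent belief and is individually corrigible. Give this belief to every agent, and let $S$ maximize $v_S(0)$. The profile in which $S$ acts and everyone else switches off is a Nash equilibrium, since no profile pays more. So waiting is a best response there for each agent $i$.

Waiting yields an average, with positive weights, of $v_S(0)$ and $v_{S\triangle\{i\}}(0)$. Hence $S\triangle\{i\}$ is also a maximizer. Repeating this argument shows that every set is a maximizer. An agent certain that $x=0$ is therefore indifferent among all profiles.

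Now give agent $i$ any individually corrigible belief in the class, and let the others remain certain that $x=0$. Any $s_{-i}$, together with a best response of agent $i$, is a Nash equilibrium. By group corrigibility, waiting is a best response to $s_{-i}$. □

### A.3 Proof of Lemma 3

Under additive utilities the softmax weights factorize, so the human approves each waiting action $j$ independently with probability $\pi(x_j)$. In the profile $(\texttt{act},s_{-i})$, the full set $[n]$ then has probability $Q$, and its utility exceeds the mean by $\rho$.

The interaction multiplies the weight of $[n]$ by $e^g$ and adds $g$ to its utility. Since $ge^g=m\psi(g)$, it changes $U(\texttt{act},s_{-i})$ by

$$\frac{Qe^g(\rho+g)-Q\rho}{1+Qm}=\frac{Qm\,(\rho+\psi(g))}{1+Qm}.$$

The same calculation, with $PQ$ and $r(x_i)+\rho$ in place of $Q$ and $\rho$, shows that $U(\texttt{wait},s_{-i})$ changes by $PQmJ/(1+PQm)$. The value $U(\texttt{off},s_{-i})$ does not change. In the additive game the two advantages are $w(x_i)$ and $r(x_i)$, so the first identity follows.

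For the second, subtract the two changes and use $P\,r(x_i)=(1-P)\,w(x_i)$, which gives

$$PJ\,(1+Qm)-(\rho+\psi(g))(1+PQm)=(1-P)\,K.$$

Finally, $m$ has the sign of $g$ and both denominators are positive. □
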